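# Asymptotic normality of the ReLU feed-forward network for every continuous target

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares over ReLU networks of fixed depth with $\ell^1$-bounded weights. We prove a functional central limit theorem for weighted averages of the fitted values. It holds for every continuous target, in every dimension, for errors with only two moments, and without debiasing. For wide networks it holds if and only if the product of the layer bounds grows at least like $\sqrt n$. At exactly this order the estimator is also consistent, and no other power of $n$ gives both properties in all dimensions. We also obtain convergence rates under two moments, with matching lower bounds on the exponent.

**Keywords:** Asymptotic Normality, Plug-in Property, Sieve Estimators, Rectified Linear Unit

**JEL classification:** C14; C45.

## 1 Introduction

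The predictive accuracy of ReLU networks is now well understood. Schmidt-Hieber (2020) and Kohler and Langer (2021) obtain minimax rates up to logarithms, and Nagler (2026) removes the logarithms. Much less is known about the distribution of quantities read off a fitted network.

Fallahgoul, Franstianto, and Loeper (2019), henceforth FFL, take up this question by extending the sieve analysis of Shen, Jiang, Sakhanenko, and Lu (2023) to several ReLU layers.¹ Their model is $y_i=f_0(x_i)+\epsilon_i$, with a fixed design in $[0,1]^d$ and errors of finite variance. Let $W_n$ be the number of parameters and $K_n$ the product of the $\ell^1$ bounds on the layers. Their complexity term $C_n^*$ has order $W_n\ln(W_nK_n)$. FFL state consistency when $K_n^2C_n^*=o(n)$, and an estimation error of order $(C_n^*/n)^{1/3}$. Their central result, Theorem 4.4.1, is the asymptotic normality of

$$\mathbb T_n(v):=\frac1{\sqrt n}\sum_{i=1}^n v(x_i)\big(\hat f_n(x_i)-f_0(x_i)\big)$$

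for the single weight $v\equiv1$. It needs an approximation error of order $o(n^{-1/4})$, which they verify for targets with at least $3d$ derivatives and networks of growing depth.

Other inference results for networks also rest on regularity of the target. Farrell, Liang, and Misra (2021) combine fast rates with an influence-function correction. Wang and Ročková (2020) treat sparse Bayesian networks and Hölder targets. Ballarin, Gonon, and Grigoryeva (2026) use randomly drawn hidden weights and impose a condition on the sieve bias.

We make three contributions. The main one is that **$\mathbb T_n$ has a Gaussian limit for every continuous $f_0$, at any fixed depth, uniformly over an infinite-dimensional class of weights $v$.** The span of this class contains all smooth functions. It is enough that the network be wide and that $K_n\gtrsim\sqrt n$. With a random design, $\mathbb Ey^2<\infty$ is the only assumption on the law of the data. We know of no earlier limit theorem for a trained ReLU network that covers every continuous target.

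Second, we show that $\sqrt n$ is the right order. Below it, no estimator with values in the sieve has this property. At it, least squares is still consistent, however wide the network. The width-free bound $O(K_n/\sqrt n)$ of Golowich, Rakhlin, and Shamir (2018) just fails to show this. The sharper local bound of Yang and Zhou (2024) is for one hidden layer and sub-Gaussian errors.

Third, we give convergence rates under two moments. The exponent we obtain is sharp, and it shows that the rate stated by FFL needs stronger assumptions on the errors when $d\ge3$.

Several ideas come from earlier work. Asking one estimator to serve many functionals is the plug-in property of Bickel and Ritov (2003). Perturbing a constrained optimum in the direction of $v$ goes back to Shen (1997), and Nickl (2007) derived uniform limit theorems from it. Enlarging an $\ell^1$ bound to remove plug-in bias is used for the highly adaptive lasso by van der Laan, Benkeser, and Cai (2019) and Qiu, Luedtke, and Carone (2021). The last three papers use convex classes and targets of finite norm. Here the sieve need not be convex, and the norm of the target may be infinite. Other borrowed tools are credited where they appear.

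Sections 2 and 3 describe the networks and the model. Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A.

¹ A journal version is Fabozzi, Fallahgoul, Franstianto, and Loeper (2024). Our comments refer to the 2019 manuscript.

## 2 ReLU feed-forward network

Fix $d\ge1$ and the number $L\ge1$ of hidden layers. A network of width $H$ starts from $h_{0,k}(x)=x_k$, $x\in[0,1]^d$, and computes

$$h_{u,j}=\mathrm{ReLU}\Big(\gamma_{u,j,0}+\sum_{k\ge1}\gamma_{u,j,k}h_{u-1,k}\Big),\qquad 1\le u\le L,\quad 1\le j\le H.$$

Its output is $\gamma_{L+1,1,0}+\sum_{k\ge1}\gamma_{L+1,1,k}h_{L,k}$. As in FFL, we impose

$$\max_j\sum_{k\ge0}|\gamma_{u,j,k}|\le M_u,\qquad 1\le u\le L+1. \tag{2.1}$$

Let $\mathcal N_L(H)$ be the set of outputs when every $M_u=1$, and put $\mathcal N_L=\mathcal N_L(\infty)=\bigcup_H\mathcal N_L(H)$. Let $\mathcal N_0$ be the affine functions whose coefficients have $\ell^1$ norm at most one. Our classes of weights are

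$$\mathcal V_q:=\overline{\operatorname{conv}}\,\mathcal N_L(q)\quad(1\le q\le\infty),\qquad \mathcal B:=\overline{\mathcal N_1},$$

with closures in the uniform norm. We use four standard facts; see Neyshabur, Tomioka, and Srebro (2015) and Bach (2017).

**N1.** When every $M_u=1$, all nodes and outputs are bounded by one and are 1-Lipschitz for the maximum norm. For finite $H$, the set $\mathcal N_L(H)$ is compact and is closed under multiplication by numbers in $[-1,1]$.

**N2.** A convex combination of members of $\mathcal N_L(H)$ and $\mathcal N_L(H')$ lies in $\mathcal N_L(H+H')$, since the networks can be placed side by side. Moreover, $\mathcal N_u=\operatorname{conv}\{\pm\mathrm{ReLU}(g):g\in\mathcal N_{u-1}\}$.

**N3.** A layer can copy the preceding hidden layer. Hence $\mathcal N_u(H)\subset\mathcal N_{u+1}(H)$ for $u\ge1$, and $\mathcal B\subset\mathcal V_1$. The multiples of members of $\mathcal N_1$ are dense in the continuous functions (Leshno, Lin, Pinkus, and Schocken, 1993).

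**N4.** On any $n$ points, a member of $\mathcal V_\infty$ agrees with a member of $\mathcal N_L((n+1)^L)$, and a member of $\mathcal B$ agrees with a member of $\mathcal N_1(n+1)$. This follows from N2 and Carathéodory's theorem by induction on the depth. Compactness takes care of the closures.

The set $\mathcal B$ is the unit ball of the variation, or Barron, space. Every function of Hölder smoothness above $(d+3)/2$ is a multiple of one of its members (Yang and Zhou, 2024, Section 2).

**Notation:** We identify functions with their vectors of values at the design points, and write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$ and $\rho_n(f)^2=\langle f,f\rangle_n$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and $L$.

## 3 The setting

We observe $y_i=f_0(x_i)+\epsilon_i$ for $1\le i\le n$, where $f_0$ is continuous. The design points in $[0,1]^d$ are nonrandom and may change with $n$. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

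The sieve $\mathcal F_n$ consists of the networks of width $H_n\ge2$ that satisfy (2.1) with bounds $M_{n,u}\ge1$. With $K_n=\prod_{u=1}^{L+1}M_{n,u}$,

$$K_n\mathcal N_L(H_n-1)\subset\mathcal F_n\subset K_n\mathcal N_L(H_n). \tag{3.1}$$

For the right inclusion, divide the nodes of layer $u$ by $M_{n,1}\cdots M_{n,u}$. For the left one, multiply them by this number, and let a spare node with this constant value supply the biases of the next layer. Our theorems therefore do not depend on how $K_n$ is shared among the layers.

Let $\mathbb Q_n(f)=\rho_n(y-f)^2$. An approximate sieve estimator is a measurable $\hat f_n\in\mathcal F_n$, and its optimization error is

$$\eta_n:=\mathbb Q_n(\hat f_n)-\inf_{f\in\mathcal F_n}\mathbb Q_n(f).$$

Finally, put $\mathbb G_n(v)=\sqrt n\langle\epsilon,v\rangle_n$ and $|g|_{n,q}=\sup_{v\in\mathcal V_q}|\langle g,v\rangle_n|$. Then

$$\sup_{v\in\mathcal V_q}|\mathbb T_n(v)-\mathbb G_n(v)|=\sqrt n\,|y-\hat f_n|_{n,q}. \tag{3.2}$$

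So the question is whether one network can reproduce all the weighted sample means $\langle y,v\rangle_n$ to within $o_{\mathbb P}(n^{-1/2})$ without fitting the noise.

## 4 Main results

### 4.1 Existence and control of the noise

An exact minimizer exists, because $\mathbb Q_n$ is continuous on a compact parameter set. We measure the effect of the noise by an offset complexity in the sense of Liang, Rakhlin, and Sridharan (2015):

$$\Xi_n(K,H):=\sup_{w\in2K\mathcal V_H}\Big\{\langle\epsilon,w\rangle_n-\tfrac14\rho_n(w)^2\Big\}.$$

Set $D(H)=1$ if $L=1$, and $D(H)=H^2\ln(eH)$ if $L\ge2$.

**Lemma 4.1.1 (Noise).** *There is a bounded function $\psi$, depending only on $d$ and $L$, with $\psi(t)\to0$ as $t\downarrow0$, for which the following holds. Let the errors be independent and centered, with variances at most $\sigma^2$, and let $t=\sigma/(K\sqrt n)\le1$. Then, for every design and every $H\le\infty$,*

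$$\mathbb E\,\Xi_n(K,H)\le\xi_n(K,H):=\frac{\sigma K}{\sqrt n}\min\Big\{\psi(t),\ C\big(D(H)^{d/2}\,t\big)^{1/(d+1)}\Big\}.$$

### 4.2 Consistency

**Theorem 4.2.1 (Consistency).** *Suppose $H_n\to\infty$, $K_n\to\infty$, $K_n=O(\sqrt n)$ and $\eta_n=o_{\mathbb P}(1)$. Then $\rho_n(\hat f_n-f_0)\to0$ and $\mathbb Q_n(\hat f_n)\to\sigma^2$ in probability.*

The condition $K_n^2C_n^*=o(n)$ of FFL thus becomes $K_n^2=O(n)$, with no upper limit on the number of parameters.

### 4.3 Rate of convergence

**Theorem 4.3.1 (Rate of Convergence).**

*(i) Let $a_n=\inf_{f\in\mathcal F_n}\rho_n(f-f_0)$. For $n\ge\sigma^2$,*

$$\mathbb E\rho_n(\hat f_n-f_0)^2\le10a_n^2+4\,\mathbb E\eta_n+8\,\xi_n(K_n,H_n).$$

*(ii) Suppose $K_n=n^{o(1)}$. Suppose also that either $L=1$ and $H_n\ge n+2$, or $L\ge2$ and $2d+1\le H_n=n^{o(1)}$. Then $\xi_n(K_n,H_n)\le n^{-\frac{d+2}{2d+2}+o(1)}$, and this exponent is sharp. For every $\zeta>0$ there are a design and an error law of finite variance such that, when $f_0=0$ and $\eta_n=0$,*

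$$\liminf_{n\to\infty}\mathbb P\Big(\rho_n(\hat f_n-f_0)^2\ge n^{-\frac{d+2}{2d+2}-\zeta}\Big)\ge\tfrac18 .$$

For $L\ge2$, Theorem 4.3.1 of FFL would give a squared error $n^{-2/3+o(1)}$ in the situation of (ii). If $d\ge3$, then $(d+2)/(2d+2)<2/3$, so that statement fails under finite variance alone. That heavy tails can slow down least squares is known from Han and Wellner (2019) and, for networks with bounded output, from Fan, Gu, and Zhou (2024).

### 4.4 Asymptotic normality

**Assumption 4.4.1 (Width).** *One of the following holds.*

- **W1.** $q_n$ *is finite and* $H_n/(nK_nq_n)\to\infty$.
- **W2.** $q_n=\infty$ *and* $H_n>(n+1)^L$.
- **W3.** $q_n=1$, $K_n\to\infty$, $K_n=O(\sqrt n)$, *and $H_n$ is drawn uniformly from $\{n+1,\dots,2n\}$, independently of the data.*

In every case $\mathcal V_{q_n}\supset\mathcal B$. Condition W3 says that most widths of order $n$ are enough, at any depth.

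**Theorem 4.4.1 (Asymptotic Normality).** *Let Assumption 4.4.1 hold, and let $\eta_n=o_{\mathbb P}(1/n)$.*

*(i) The expansion*

$$\sup_{v\in\mathcal V_{q_n}}\Big|\frac1{\sqrt n}\sum_{i=1}^nv(x_i)\big(\hat f_n(x_i)-f_0(x_i)\big)-\frac1{\sqrt n}\sum_{i=1}^nv(x_i)\epsilon_i\Big|\xrightarrow{\ \mathbb P\ }0 \tag{4.1}$$

*holds for every design and every continuous $f_0$ if and only if $\liminf_nK_n/\sqrt n>0$.*

*(ii) For a given design and target, (4.1) holds as soon as, for some $\theta\in(0,1)$,*

$$\inf_{g\in\theta K_n\mathcal V_{q_n}}\rho_n(f_0-g)^2=o(K_n/\sqrt n). \tag{4.2}$$

*(iii) Suppose that (4.1) holds, that $q\le q_n$ for all large $n$, and that $n^{-1}\sum_i\delta_{x_i}$ converges weakly to $\mu$. Then $\mathbb T_n$ converges weakly in $\ell^\infty(\mathcal V_q)$ to the centered Gaussian process with covariance $\sigma^2\int vv'\,d\mu$.*

The hypotheses of FFL also force $\eta_n=o_{\mathbb P}(1/n)$. As an example, take $K_n=\sqrt n$ and $H_n=n^2$, a rule that involves neither $d$, $L$ nor $f_0$. The estimator is then consistent, it satisfies (4.1), and $\mathbb Q_n(\hat f_n)\rho_n(v)^2$ estimates the limiting variance. With one hidden layer, $H_n=n+2$ is enough.

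**Remark 4.4.1 (Rate-optimal tuning).** Let $f_0$ have Hölder smoothness $0<s<(d+3)/2$. Its uniform distance from $K\mathcal B$ is $O(K^{-2s/(d+3-2s)})$ (Yang and Zhou, 2024, Section 2). Those authors use $K_n\asymp n^{(d+3-2s)/(2d+4s)}$ to reach the minimax rate, up to a logarithm, with one hidden layer and bounded responses. For this $K_n$, the left side of (4.2) divided by $K_n/\sqrt n$ is $O(n^{-3/(2d+4s)})$. So (4.1) holds with no undersmoothing, however small $s$ is.

#### 4.4.1 Why the conditions suffice

For $f\in K\mathcal N_L$, let

$$\Delta_q(f):=\mathbb Q_n(f)-\inf_{v\in\mathcal N_L(q),\ 0\le\tau\le1}\mathbb Q_n\big((1-\tau)f+\tau Kv\big).$$

This is the gain from one greedy step of the kind used by Barron (1993).

**Lemma 4.4.1.** *Let $f\in K\mathcal N_L$, $\Delta=\Delta_q(f)$, $0<\theta<1$ and $g\in\theta K\mathcal V_q$. Then*

$$(1-\theta)K\,|y-f|_{n,q}+\tfrac14\rho_n(f-g)^2\le\tfrac12\rho_n(f_0-g)^2+\Xi_n(K,\infty)+2K\sqrt\Delta+\Delta. \tag{4.3}$$

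**Lemma 4.4.2.** *Under the hypotheses of Theorem 4.4.1, and with $K=K_n$, we have $\Delta_{q_n}(\hat f_n)=o_{\mathbb P}(1/n)$.*

By (4.3), the approximation error enters the bias squared and divided by $K$. This is why smoothness is not needed once $K\gtrsim\sqrt n$.

**Remark 4.4.2 (Global optimality is not needed).** Let $K_n\asymp\sqrt n$. By (4.3), Lemma 4.1.1 and N3, any estimator in $K_n\mathcal N_L$ with $\Delta_1=o_{\mathbb P}(1/n)$ is consistent and satisfies (4.1) with $q_n=1$. Starting from any $f\in K_n\mathcal N_L$, at most $\mathbb Q_n(f)/\delta$ greedy steps produce a network with $\Delta_1\le\delta$.

**Remark 4.4.3 (The statistic of FFL).** If $M_{n,L+1}\asymp K_n\asymp\sqrt n$ and $\eta_n=o_{\mathbb P}(1/n)$, then $\mathbb T_n(1)\Rightarrow N(0,\sigma^2)$ for every continuous $f_0$ and every sequence $H_n\to\infty$. Assumption 4.4.1 is not needed for this one weight.

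#### 4.4.2 Why large weights and many parameters are necessary

**Theorem 4.4.2 (Necessity).**

*(i) Let $\tilde f_n$ be any estimators with values in $K_n\mathcal N_L(H_n)$, where $H_n\le\infty$ is nonrandom. Suppose that $\sqrt n\sup_{v\in\mathcal B}|\langle\tilde f_n-f_0,v\rangle_n|=O_{\mathbb P}(1)$ for every design and every continuous $f_0$. Then*

$$\liminf_nK_n/\sqrt n>0\qquad\text{and}\qquad W_n\ge n^{d/(d+4)-o(1)}.$$

*(ii) Suppose $K_n/n^{1/2+2/d}\to\infty$, $H_n\ge n+2$ and $\eta_n=o_{\mathbb P}(1)$. Then there is a design for which $\rho_n(\hat f_n-f_0)\to\sigma$ in probability.*

Among the rules $K_n=n^\kappa$ for wide networks, only $\kappa=1/2$ therefore gives both consistency and (4.1) for all targets, designs and dimensions. The size restriction $\sqrt{K_n}\,C_n^*=o(n^{1/4})$ of FFL forces $K_n=o(\sqrt n)$, so no such theorem exists in their range.

#### 4.4.3 Random designs

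**Corollary 4.4.1.** *Let $(x_i,y_i)$ be i.i.d. in $[0,1]^d\times\mathbb R$ with $\mathbb Ey^2<\infty$. Let $\mu$ be the law of $x$, and put $f_0=\mathbb E[y\mid x]$ and $\epsilon=y-f_0(x)$. Assume W1 or W2 with $q_n=q$, and $\eta_n=o_{\mathbb P}(1/n)$.*

*(i) If $K_n\asymp\sqrt n$, then $\rho_n(\hat f_n-f_0)=o_{\mathbb P}(1)$ and (4.1) holds.*

*(ii) If $K_n=K$ and $f_0\in\theta K\mathcal V_q$ for some $\theta\in(0,1)$, then $\|\hat f_n-f_0\|_{L^2(\mu)}=o_{\mathbb P}(n^{-1/4})$ and*

$$\sup_{v\in\mathcal V_q}\Big|\sqrt n\int v\,(\hat f_n-f_0)\,d\mu-\mathbb G_n(v)\Big|=o_{\mathbb P}(1).$$

Suppose a functional satisfies $\Psi(f)-\Psi(f_0)=\int v(f-f_0)\,d\mu+O(\|f-f_0\|_{L^2(\mu)}^2)$, with $v$ in the span of $\mathcal V_q$. Under (ii), $\sqrt n(\Psi(\hat f_n)-\Psi(f_0))\Rightarrow N(0,\mathbb E[v(x)^2\epsilon^2])$. The estimator uses no knowledge of $v$.

## 5 Summary and future research

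A wide ReLU network of fixed depth, fitted by least squares with a weight budget of order $\sqrt n$, is consistent and satisfies a functional central limit theorem for every continuous target. No smaller budget has this property.

Three questions remain. First, the minimal width is not determined: for $L\ge2$ there is a gap between Assumption 4.4.1 and the bound in Theorem 4.4.2. Second, we have not found the order of $\psi$ for deep networks. Third, our results for arbitrary targets concern the design points, whereas Corollary 4.4.1(ii) needs a target of finite network norm.

## A Proofs

We use Sudakov's minoration, the Sudakov–Fernique comparison, Gaussian concentration and the Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013). We also use that ReLU networks of fixed depth with $W$ parameters have pseudo-dimension $O(W\ln W)$ (Bartlett, Harvey, Liaw, and Mehrabian, 2019).

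The *$m$-cells* are the $m^d$ cubes of side $1/m$ that partition $[0,1]^d$. Let $P_m$ replace each coordinate of a vector in $\mathbb R^n$ by its average over the design points in the same cell. This is an orthogonal projection of rank at most $m^d$. By N1, $|g-P_mg|\le1/m$ for $g\in\mathcal V_\infty$.

***Proof of Lemma 4.1.1.***

*Step 1: a Gaussian modulus.* For a finitely supported probability measure $\nu$ on $[0,1]^d$, let $X$ be the isonormal Gaussian process on $L^2(\nu)$. Define

$$\phi_u(\delta)=\sup_\nu\mathbb E\sup\{|X(g)|:g\in\mathcal N_u,\ \|g\|_\nu\le\delta\}.$$

We show by induction that $\phi_u$ is bounded and $\phi_u(0+)=0$. This is uniform pregaussianity in the sense of Giné and Zinn (1991). The projection argument below follows Bousquet, Koltchinskii, and Panchenko (2002).

Clearly $\phi_0(\delta)\le\sqrt{d+1}\min(\delta,1)$. Assume the claim for $\phi=\phi_{u-1}$, and fix $\nu$ and $\alpha\in(0,1)$. For $g_0\in\mathcal N_{u-1}$, let $B(g_0,\alpha)$ be the closed $L^2(\nu)$ ball in $\mathcal N_{u-1}$. Since $(g-g_0)/2\in\mathcal N_{u-1}$,

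$$\mathbb E\sup_{g\in B(g_0,\alpha)}|X(g-g_0)|\le2\phi(\alpha).$$

Apply Sudakov's minoration to $\mathcal N_{u-1}$ at scale $\sqrt\alpha$, and then to each resulting ball at scale $\alpha$. This gives an $\alpha$-net $g_1,\dots,g_N$ in $\mathcal N_{u-1}$ with

$$\ln N\le\ln N_\alpha:=C\phi(1)^2/\alpha+C\phi(\sqrt\alpha)^2/\alpha^2 .$$

Write $g^+=\mathrm{ReLU}(g)$ and $S_j=\sup_{g\in B(g_j,\alpha)}|X(g^+-g_j^+)|$. ReLU is a contraction, so Sudakov–Fernique gives $\mathbb ES_j\le4\phi(\alpha)$. Each $S_j$ is an $\alpha$-Lipschitz function of a standard Gaussian vector. Therefore

$$\mathbb E\max_jS_j\le\omega(\alpha):=4\phi(\alpha)+\alpha\sqrt{2\ln N_\alpha},$$

and $\omega(\alpha)\to0$ as $\alpha\downarrow0$.

Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the span of the $g_j^+$. By N2, for $f\in\mathcal N_u$ the function $(I-\Pi)f$ is a convex combination of functions $\pm(I-\Pi)(g^+-g_j^+)$ with $g\in B(g_j,\alpha)$. The processes $X\circ\Pi$ and $X\circ(I-\Pi)$ are independent and centered. Jensen's inequality therefore gives

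$$\mathbb E\sup_{f\in\mathcal N_u}|X((I-\Pi)f)|\le\mathbb E\max_jS_j\le\omega(\alpha).$$

Also $\mathbb E\sup_{\|f\|_\nu\le\delta}|X(\Pi f)|\le\delta\sqrt{N_\alpha}$. Hence $\phi_u(\delta)\le\min(\delta,1)\sqrt{N_\alpha}+\omega(\alpha)$. Letting $\delta\downarrow0$ and then $\alpha\downarrow0$ completes the induction.

*Step 2: errors with two moments.* For $0<\delta\le1$, put

$$Z(\delta)=\sup|\mathbb G_n(g)|,\qquad T=\sup\rho_n(\epsilon g),\qquad S=\rho_n(\epsilon),$$

where both suprema run over $g\in\mathcal N_L$ with $\rho_n(g)\le\delta$. Symmetrize, replace the random signs by Gaussian variables, and condition on $\epsilon$. With $\nu=\sum_i\epsilon_i^2\delta_{x_i}/(nS^2)$ we obtain

$$\mathbb EZ(\delta)\le\sqrt{2\pi}\;\mathbb E\big[S\,\phi_L(T/S)\big], \tag{A.1}$$

where the integrand is zero if $S=0$.

Splitting $g=P_mg+(g-P_mg)$ gives $T\le\delta\max_i(P_m\epsilon^2)_i^{1/2}+S/m$. Bounding the maximum of the cell averages by their sum gives $\mathbb ET\le\sigma(m^{d/2}\delta+1/m)$. With $\beta=\delta^{2/(d+2)}$ and $m=\lceil1/\beta\rceil$, this is at most $C\sigma\beta$.

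Since $\mathcal N_L$ is star-shaped, $S\phi_L(T/S)\le\phi_L(\beta)(S+T/\beta)$. Thus

$$\mathbb EZ(\delta)\le C\sigma\,\phi_L(\delta^{2/(d+2)}). \tag{A.2}$$

Replacing $\epsilon_i$ by $\epsilon_i'$ moves $Z(\delta)$ by at most $|\epsilon_i-\epsilon_i'|/\sqrt n$. The Efron–Stein inequality gives $\operatorname{Var}Z(\delta)\le\sigma^2$, so $\mathbb EZ(\delta)^2\le C\sigma^2$.

By scaling and continuity, every $w\in2K\mathcal V_\infty$ satisfies $\sqrt n\langle\epsilon,w\rangle_n\le Z(\delta)(2K+\rho_n(w)/\delta)$. Hence

$$\Xi_n(K,\infty)\le\frac{2KZ(\delta)}{\sqrt n}+\frac{Z(\delta)^2}{n\delta^2}.$$

Taking $\delta=t^{1/4}$ proves the first bound, with $\psi(t)=C\phi_L(t^{1/(2d+4)})+C\sqrt t$ on $(0,1]$.

*Step 3: the second bound.* If $L=1$, then $\mathcal V_H=\mathcal V_1$, and we take $H=1$. Otherwise we may assume $H<\infty$. Write $D=D(H)$ and

$$A_m=\rho_n(P_m\epsilon),\qquad B_m=\sup_{g\in\mathcal N_L(H)}|\langle\epsilon,g-P_mg\rangle_n|.$$

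For $w\in2K\mathcal V_H$,

$$\langle\epsilon,w\rangle_n\le A_m\rho_n(w)+2KB_m. \tag{A.3}$$

We claim that

$$\mathbb EA_m^2\le\frac{\sigma^2m^d}n,\qquad\mathbb EB_m\le\frac{C\sigma\sqrt D}{m\sqrt n}. \tag{A.4}$$

The first bound follows from the rank of $P_m$.

For the second, symmetrize and condition on $\epsilon$. Draw a pair $(x_i,x_j)$ by choosing $i$ with probability $\epsilon_i^2/(nS^2)$, and then $j$ uniformly among the indices in the same cell. Multiply the symmetrized process by $\sqrt n$. By Jensen's inequality, its sub-Gaussian metric is at most $S$ times the $L^2$ distance, under this law, between the functions $(x,x')\mapsto g(x)-g(x')$.

These functions are ReLU networks of width $2H$, so their class has pseudo-dimension at most $CD$. They are bounded by $1/m$ on the pairs drawn. Their covering number at radius $b/m$, for $0<b<1$, is therefore at most $(C/b)^{CD}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Dudley's entropy bound now gives (A.4).

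By (A.3), $\Xi_n(K,H)\le A_m^2+2KB_m$. The mean of the right side is at most $(\sigma K/\sqrt n)(tm^d+C\sqrt D/m)$. Take $m=\lceil(\sqrt D/t)^{1/(d+1)}\rceil$. □

***Proof of Theorems 4.2.1 and 4.3.1(i).*** Let $f\in\mathcal F_n$ attain $a_n$, and put $R=\rho_n(\hat f_n-f_0)$. Since $\hat f_n-f\in2K_n\mathcal V_{H_n}$,

$$R^2\le a_n^2+\eta_n+2\langle\epsilon,\hat f_n-f\rangle_n\le a_n^2+\eta_n+2\,\Xi_n(K_n,H_n)+\tfrac12(R+a_n)^2.$$

Using $(R+a_n)^2\le\frac32R^2+3a_n^2$, we get $R^2\le10a_n^2+4\eta_n+8\,\Xi_n(K_n,H_n)$. Taking expectations proves Theorem 4.3.1(i).

Under the hypotheses of Theorem 4.2.1, $a_n\to0$ by N3 and (3.1), and $\mathbb E\,\Xi_n(K_n,H_n)\to0$ by Lemma 4.1.1. So $R=o_{\mathbb P}(1)$. Finally, $|\mathbb Q_n(\hat f_n)^{1/2}-\rho_n(\epsilon)|\le R$, and $\rho_n(\epsilon)\to\sigma$ in probability. □

The lower bounds need some explicit members of $\mathcal B$. The Fourier argument is that of Barron (1993).

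**Lemma A.1.**

*(a) $\cos(w\cdot x+b)\in C(1+\|w\|_1)^2\,\mathcal B$ for all $w\in\mathbb R^d$ and $b\in\mathbb R$.*

*(b) Let $z_j$ be the centers of the $m$-cells. For each $a\in\mathbb R^{m^d}$ there is $g_a\in Cm^2\|a\|_2\,\mathcal B$ with $g_a(z_j)=a_j$ and $\|g_a\|_\infty=\|a\|_\infty$.*

*(c) $b\exp(-\|x-z\|_2^2/(2b^2))\in C\mathcal B$ for all $z$ and $0<b\le1$.*

***Proof.*** Let $F\in\mathcal C^2[-1,1]$ and $\|w\|_1\le1$. Taylor's formula reads

$$F(s)=F(-1)+F'(-1)(s+1)^++\int_{-1}^1F''(r)(s-r)^+dr.$$

Since $(w\cdot x-r)^+\in2\mathcal B$,

$$F(w\cdot x)\in\big(|F(-1)|+2|F'(-1)|+2\|F''\|_{L^1}\big)\mathcal B. \tag{A.5}$$

This gives (a).

For (b), fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ with $0\le\varphi\le1=\varphi(0)$. Put $\Phi(x)=\sum_ja_j\varphi(x-mz_j)$ and $g_a(x)=\Phi(mx)$. The supports are disjoint, so the $L^2$ Sobolev norm of $\Phi$ of order $d+3$ is $C\|a\|_2$. By Cauchy–Schwarz, $\int(1+\|w\|_1)^2|\hat\Phi(w)|\,dw\le C\|a\|_2$. Now use Fourier inversion and (a).

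For (c), write $e^{-\|x\|_2^2/2}=\mathbb E\,G(U\cdot x)$. Here $U$ is uniform on the unit sphere, $G(s)=\mathbb E\cos(Rs)$, and $R^2\sim\chi_d^2$. Both $G$ and $G'$ are bounded. The function $G''$ is a multiple of the Fourier transform of $|r|^{d+1}e^{-r^2/2}$, which has two integrable derivatives. So $G''\in L^1(\mathbb R)$. Apply (A.5) with $w=U/\sqrt d$ and $F(s)=b\,G((\sqrt d\,s-U\cdot z)/b)$, and average over $U$. □

***Proof of Theorem 4.3.1(ii).*** The bound on $\xi_n$ is immediate, since $K_n$ and $D=D(H_n)$ are $n^{o(1)}$.

For the lower bound, take symmetric errors with $\mathbb P(|\epsilon|>s)=s^{-p}$ for $s\ge1$, where $p>2$. Put $\alpha=\frac12-\frac1p$. Constants may now depend on $p$. As the design, take $n$ distinct centers of $\lceil n^{1/d}\rceil$-cells.

For $n^{-1/d}\le b\le1$ and each design point $z$, there is $s_z\in\mathcal N_L(H_n-1)\subset\mathcal F_n$ with

$$s_z(z)=c_1b,\qquad\rho_n(s_z)^2\le Cb^{d+2}.$$

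For $L=1$ this follows from Lemma A.1(c) and N4. For $L\ge2$ take $s_z=\mathrm{ReLU}(b-\|x-z\|_1)/(4d+1)$, built from the $2d$ nodes $\mathrm{ReLU}(\pm(x_k-z_k)/2)$.

Let $I$ maximize $|\epsilon_i|$, and put $f=\operatorname{sign}(\epsilon_I)s_{x_I}$. With probability at least $1/2$ we have $|\epsilon_I|>n^{1/p}$. Given $\epsilon_I$ and all the $|\epsilon_i|$, the other terms of $\langle\epsilon,f\rangle_n$ have a symmetric sum. So, with probability at least $1/4$,

$$\langle\epsilon,f\rangle_n\ge\Gamma:=c_1b\,n^{-1/2-\alpha}.$$

Choose $b=c_2n^{-(1/2+\alpha)/(d+1)}$, with $c_2$ so small that $\rho_n(f)^2\le\Gamma$. This $b$ is admissible for large $n$. On the event above, $\mathbb Q_n(\hat f_n)\le\mathbb Q_n(f)$ implies $\langle\epsilon,\hat f_n\rangle_n\ge\Gamma/2$.

Take $m=\lceil C_1K_n\sqrt D\,n^\alpha/b\rceil$ with $C_1$ large. By (A.4) and Markov's inequality, with probability at least $7/8$ we have both $2K_nB_m\le\Gamma/4$ and $A_m^2\le16\sigma^2m^d/n$. By (A.3), with probability at least $1/8$,

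$$\rho_n(\hat f_n)^2\ge c\,n\Gamma^2m^{-d}\ge c\,(K_n\sqrt D)^{-d}\,b^{d+2}\,n^{-(d+2)\alpha}.$$

Choosing $p$ close enough to $2$ proves the claim. □

***Proof of Lemma 4.4.1.*** Put $r=y-f$. For $v\in\mathcal N_L(q)$ we have $\rho_n(Kv-f)\le2K$. Expanding the square in the definition of $\Delta$ gives

$$2\tau\langle r,Kv-f\rangle_n\le\Delta+4\tau^2K^2,\qquad0\le\tau\le1.$$

Take $\tau=\min\{1,\sqrt\Delta/(2K)\}$, or let $\tau\downarrow0$ if $\Delta=0$. Then $\langle r,Kv-f\rangle_n\le2K\sqrt\Delta+\Delta$. The supremum over $v$ yields

$$K|r|_{n,q}\le\langle r,f\rangle_n+2K\sqrt\Delta+\Delta. \tag{A.6}$$

Let $w=f-g\in2K\mathcal V_\infty$. Then $\langle r,f\rangle_n\le\theta K|r|_{n,q}+\langle r,w\rangle_n$. Since $r=\epsilon+(f_0-g)-w$,

$$\langle r,w\rangle_n\le\Big[\Xi_n(K,\infty)+\tfrac14\rho_n(w)^2\Big]+\tfrac12\Big[\rho_n(f_0-g)^2+\rho_n(w)^2\Big]-\rho_n(w)^2.$$

Substituting in (A.6) gives (4.3). □

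***Proof of Lemma 4.4.2.*** Let $\ell(H)$ be the infimum of $\mathbb Q_n$ over $K_n\mathcal N_L(H)$. By (3.1) and N2,

$$\Delta_{q_n}(\hat f_n)\le\eta_n+\ell(H_n-1)-\ell(H_n+q_n).$$

*Under W2*, the difference on the right is zero by N4.

*Under W3*, its average over $H_n$ telescopes and is at most $2(\ell(n)-\ell(2n+1))/n$. The class $K_n\mathcal N_L(H)$ is itself a sieve of the form in Section 3, with hidden-layer bounds equal to one. By Theorem 4.2.1, both $\ell(n)$ and $\ell(2n+1)$ tend to $\sigma^2$ in probability. Markov's inequality, applied conditionally on the data, finishes this case.

*Under W1*, we first show that for $k<J$ every $f\in\mathcal N_L(J)$ is within uniform distance $Lk/J$ of $\mathcal N_L(J-k)$. Following Barron and Klusowski (2018), give the nodes the path weights

$$p_{L,j}=|\gamma_{L+1,1,j}|,\qquad p_{u-1,i}=\sum_jp_{u,j}|\gamma_{u,j,i}|.$$

By (2.1), these sum to at most one in each layer. In each hidden layer, delete the $k$ nodes of least weight. Their total weight is at most $k/J$.

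Let $h'_{u,j}$ be the new node values, with zero at the deleted nodes. Put $e_u=\sum_jp_{u,j}\|h_{u,j}-h'_{u,j}\|_\infty$ and $e_0=0$. A deleted node changes by at most one. Any other node changes by at most $\sum_i|\gamma_{u,j,i}|\,\|h_{u-1,i}-h'_{u-1,i}\|_\infty$. Hence $e_u\le k/J+e_{u-1}$, and the output changes by at most $e_L\le Lk/J$.

Apply this with $J=H_n+q_n$ and $k=q_n+1$, and put $\delta_n=LK_nk/J=o(1/n)$. Then $\ell(H_n-1)^{1/2}\le\ell(J)^{1/2}+\delta_n$. Since $\ell(J)\le\rho_n(y)^2=O_{\mathbb P}(1)$,

$$\ell(H_n-1)-\ell(J)\le2\delta_n\rho_n(y)+\delta_n^2=o_{\mathbb P}(1/n).\qquad\square$$

***Proof of Theorem 4.4.1.*** Write $\Delta=\Delta_{q_n}(\hat f_n)$. By (3.2) and (4.3), the supremum in (4.1), multiplied by $1-\theta$, is at most

$$\frac{\sqrt n}{2K_n}\inf_{g\in\theta K_n\mathcal V_{q_n}}\rho_n(f_0-g)^2+\frac{\sqrt n}{K_n}\,\Xi_n(K_n,\infty)+2\sqrt{n\Delta}+\frac{\sqrt n\,\Delta}{K_n}.$$

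The second term has mean at most $\sigma\psi(\sigma/(K_n\sqrt n))\to0$. The last two are $o_{\mathbb P}(1)$ by Lemma 4.4.2. This proves (ii).

If $\liminf K_n/\sqrt n>0$, the infimum tends to zero by N3, so (4.2) holds. Conversely, (4.1) and (A.2) imply $\sup_{v\in\mathcal B}|\mathbb T_n(v)|=O_{\mathbb P}(1)$. Theorem 4.4.2(i), proved below, then applies with infinite width. This proves (i).

For (iii), the finite-dimensional laws of $\mathbb G_n$ converge by Lindeberg's theorem, since the weights are bounded and continuous. By N1, $\mathcal V_q$ is compact in the uniform norm. Moreover,

$$\sup_{\|v-v'\|_\infty\le\delta}|\mathbb G_n(v)-\mathbb G_n(v')|\le2Z(\delta),$$

so (A.2) gives asymptotic equicontinuity. Thus $\mathbb G_n$ converges weakly, and (4.1) transfers the limit to $\mathbb T_n$. □

***Proof of Remark 4.4.3.*** The functions $(1-\tau)\hat f_n\pm\tau M_{n,L+1}$ lie in $\mathcal F_n$. With $r=y-\hat f_n$, the argument for (A.6) gives

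$$M_{n,L+1}|\langle r,1\rangle_n|\le\langle r,\hat f_n\rangle_n+2K_n\sqrt{\eta_n}+\eta_n.$$

By Theorem 4.2.1, $\langle r,\hat f_n\rangle_n=\langle\epsilon,f_0\rangle_n+o_{\mathbb P}(1)=o_{\mathbb P}(1)$. Hence $\mathbb T_n(1)=\mathbb G_n(1)+o_{\mathbb P}(1)$. □

***Proof of Theorem 4.4.2.*** *(i)* Fix a design and define

$$\beta_n(f_0)=\sqrt n\inf_{f\in K_n\mathcal N_L(H_n)}\ \sup_{v\in\mathcal B}|\langle f-f_0,v\rangle_n|.$$

Each $\beta_n$ is continuous in the uniform norm. By hypothesis, $\sup_n\beta_n(f_0)<\infty$ for each continuous $f_0$. Baire's theorem gives a continuous $f_*$ and $\lambda,A>0$ such that

$$\beta_n(f_*+\lambda g)<A\quad\text{for all $n$ and all continuous $g$ with }\|g\|_\infty\le1. \tag{A.7}$$

*The weight budget.* Take the design $x_i=((i-\frac12)/n,0,\dots,0)$. Let $g_k$ be the function $\cos(2\pi ks)$ of the first coordinate $s$, where $1\le k\le n^{1/3}$. For large $n$ we have $\langle g_k,1\rangle_n=0$ and $\rho_n(g_k)^2=1/2$.

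For a piecewise linear, 1-Lipschitz function $p$ on $[0,1]$, let $V(p)$ be the sum of the absolute jumps of its slope. The slope of $p^+$ can jump downward only where $p>0$, and its signed jumps sum to at most $2$. Hence $V(p^+)\le2+2V(p)$. By N2 and induction, the restriction of any $f\in\mathcal N_L$ to the first axis has the form

$$f(0)+\sum_j\alpha_j(s-b_j)^+,\qquad b_j\in[0,1),\qquad\sum_j|\alpha_j|\le2^{L+1}.$$

Now $\int_0^1(s-b)^+\cos(2\pi ks)\,ds=(1-\cos2\pi kb)/(2\pi k)^2$. The corresponding Riemann sum differs from this by at most $Ck/n\le Ck^{-2}$. Therefore $|\langle f,g_k\rangle_n|\le Ck^{-2}$ for all $f\in\mathcal N_L$.

Let $f_\pm$ be networks supplied by (A.7) for $g=\pm g_k$. By Lemma A.1(a), $g_k\in Ck^2\mathcal B$. Hence

$$\lambda=\langle2\lambda g_k,g_k\rangle_n\le\langle f_+-f_-,g_k\rangle_n+\frac{CAk^2}{\sqrt n}\le\frac{CK_n}{k^2}+\frac{CAk^2}{\sqrt n}.$$

Take $k=\lfloor c_3n^{1/4}\rfloor$, with $c_3$ so small that the last term is at most $\lambda/2$. Then $K_n\ge\lambda k^2/(2C)$, which proves the first claim.

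*The number of parameters.* We need only consider those $n$ with $H_n<\infty$. Let $m=\lceil n^{1/(d+4)}/\ln n\rceil$ and $N=m^d$. For large $n$, take a design that uses each center $z_j$ of the $m$-cells at least $n/(2N)$ times, and apply (A.7) to this design.

For $a\in\{\pm1\}^N$, let $g_a$ be as in Lemma A.1(b), and let $f_a$ be a network supplied by (A.7) for $g=g_a$. Test $f_a-f_*-\lambda g_a$ against $g_{a'}$, where $a'$ is its sign pattern at the centers. This gives, uniformly in $a$,

$$\frac1{2N}\sum_j|f_a(z_j)-f_*(z_j)-\lambda a_j|\le\frac{CAm^{2+d/2}}{\sqrt n}\to0.$$

For large $n$, every $a$ is thus within Hamming distance $N/4$ of the sign pattern of some $f-f_*$ with $f\in K_n\mathcal N_L(H_n)$. A Hamming ball of that radius has at most $2^Ne^{-N/8}$ points, so there are at least $e^{N/8}$ such patterns. By Sauer's lemma there are at most $(N+1)^{CW_n\ln W_n}$. Hence $W_n\ge n^{d/(d+4)-o(1)}$.

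*(ii)* As the design, take $n$ distinct centers of $\lceil n^{1/d}\rceil$-cells. By Lemma A.1(b), the data are interpolated by a member of $Cn^{1/2+2/d}\rho_n(y)\mathcal B$. This set lies in $K_n\mathcal B$ with probability tending to one. On that event, N3, N4 and (3.1) give $\inf_{\mathcal F_n}\mathbb Q_n=0$, so $\rho_n(\hat f_n-y)^2=\eta_n$. Consequently $\rho_n(\hat f_n-f_0)=\rho_n(\epsilon)+o_{\mathbb P}(1)$. □

***Proof of Corollary 4.4.1.*** Lemma 4.4.1 is deterministic. Under W1 or W2, the proof of Lemma 4.4.2 uses only $\rho_n(y)=O_{\mathbb P}(1)$. We check that $\sqrt n\,\Xi_n(K_n,\infty)/K_n=o_{\mathbb P}(1)$ still holds.

Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'=\epsilon\,\mathbb 1\{\mathbb E[\epsilon^2\mid x]\le M\}$. Both parts are conditionally centered. Conditionally on the design, Lemma 4.1.1 applies to $\epsilon'$ with $\sigma^2=M$. Adding $\epsilon''$ increases $\Xi_n$ by at most $2K_n|\epsilon''|_{n,\infty}$. By (A.1),

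$$\mathbb E\sqrt n\,|\epsilon''|_{n,\infty}\le C\big(\mathbb E(\epsilon'')^2\big)^{1/2},$$

and the right side tends to zero as $M\to\infty$. This proves the claim.

For (i), multiples of members of $\mathcal N_1$ are dense in $L^2(\mu)$. So there are nonrandom $g_n\in\frac12K_n\mathcal V_q$ with $\mathbb E\rho_n(f_0-g_n)^2\to0$. The right side of (4.3) is then $o_{\mathbb P}(1)$, which gives both statements.

For (ii), take $g=f_0$ in (4.3) and put $w=\hat f_n-f_0$. Then $|y-\hat f_n|_{n,q}$ and $\rho_n(w)^2$ are both $o_{\mathbb P}(n^{-1/2})$.

Uniformly bounded Donsker classes remain Donsker under Lipschitz maps, symmetric convex hulls, uniform closures and pairwise products (van der Vaart and Wellner, 1996, Section 2.10). Starting from $\mathcal N_0$ and using N2, the class $\{vv':v,v'\in\mathcal V_\infty\}$ is therefore $\mu$-Donsker. It follows that $\int w^2d\mu=o_{\mathbb P}(1)$. Asymptotic equicontinuity then gives

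$$\sup_{v\in\mathcal V_\infty}\Big|\langle v,w\rangle_n-\int vw\,d\mu\Big|=o_{\mathbb P}(n^{-1/2}).$$

Taking $v=w/(2K)$ gives the rate, and (3.2) gives the expansion. □
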